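\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Stability Bounds\\ for the Unfolded Forward-Backward Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the neural network obtained by unfolding finitely many forward-backward iterations for a linear inverse problem. Chouzenoux, Della Valle, and Pesquet gave a recursively computed Lipschitz constant for this network, with respect to the initialization and the observed data jointly, and enclosed this constant between two explicit bounds. We give a short, self-contained proof of their result under the same assumptions. After a linear operator is appended to the output, the constant satisfies a two-term identity of the same form as the one satisfied by the network. One induction then yields the Lipschitz property and the upper bound together, and the lower bound is a special case. The proof uses no sum over subsets of layers, no variation of constants formula, and no differentiability.
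\end{abstract}

\section{Introduction}

\paragraph{Inverse problems.}
Many restoration tasks ask for a signal $\overline{x}$ in a Hilbert space $\X$, given a measurement $y=T\overline{x}+w$ in a Hilbert space $\Y$. The operator $T\colon\X\to\Y$ is linear and bounded, and $w$ is noise. Since $T$ seldom has a bounded inverse, one needs to know how strongly a reconstruction method reacts to a change in $y$.

\paragraph{Variational problem.}
A common estimate of $\overline{x}$ is a solution to
\[
\underset{x\in\X}{\text{minimize}}\;\;
\frac12\|Tx-y\|^2+\frac12\|Dx\|^2+\mu\,g(x),
\]
where $D$ is a bounded linear operator, $\mu$ is a regularization parameter, and $g$ is a proper lower semicontinuous convex function. The forward-backward algorithm \cite{CW} treats the quadratic terms by a gradient step and $g$ by a proximal step.

\paragraph{Neural network.}
Stopping this algorithm after $m\ge1$ iterations, and letting its parameters change from one iteration to the next, produces the network
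\begin{equation}\label{e:model}
\begin{cases}
b_0=T^*y,\\
x_n=\prox_{\lambda_n\mu_n g}\big(x_{n-1}-\lambda_n(T^*T+D_n^*D_n)x_{n-1}+\lambda_n b_0\big),
\quad n\in\{1,\ldots,m\},
\end{cases}
\end{equation}
with stepsizes $\lambda_n>0$. The data enter every layer through the bias $b_0$. Chouzenoux, Della Valle, and Pesquet \cite{CDP} therefore view \eqref{e:model} as a \emph{virtual network} acting on the pair $(x_0,b_0)$. From the spectra of the operators they form explicit numbers $a_{i,n}$, and they set
\begin{equation}\label{e:theta}
\theta_0=1,\qquad
(\forall n\in\{1,\ldots,m\})\quad
\theta_n=\sum_{i=1}^n\theta_{i-1}\sqrt{a_{i,n}}.
\end{equation}
Their main result \cite[Proposition~4.2]{CDP} says that $\theta_m/2^{m-1}$ is a Lipschitz constant of the virtual network, and that it lies between $\sqrt{a_{1,m}}$ and $\prod_{n=1}^m\sqrt{a_{n,n}}$.

\paragraph{Related works and contributions.}
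The sensitivity of an unfolded proximal method to its initialization was analyzed in \cite{BCCPP}. Perturbations of the bias were included in \cite{CDP21}, a precursor of \cite{CDP}. The proof in \cite{CDP} combines a computation of operator norms with three results of Combettes and Pesquet. The first gives a Lipschitz constant as a sum over the $2^{m-1}$ subsets of the hidden layers \cite[Theorem~4.2]{CPb}. The second converts this sum into a recursion \cite[Lemma~3.3]{CPa}. The third bounds it on both sides \cite[Proposition~4.3(i)]{CPb}.

We know of three ways of deriving this constant. Each starts by writing an activation operator as the mean of the identity and a nonexpansive operator.
\begin{itemize}
\item In \cite{CPb}, one argues by induction on the depth and absorbs the last weight operator into the preceding one; see also \cite[Theorem~4]{BKJJ}. The outcome in \cite{CPb} is the sum over subsets, from which the recursion and the two bounds still have to be extracted.
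\item In \cite[Lemma~3.7]{CPa} and \cite[Lemma~1 and Theorem~3]{FERC}, one first proves a variation of constants formula, which expresses each layer through all the earlier ones, and then estimates this formula recursively. This reaches the recursion directly. The comparison with the product of the norms takes a further induction in \cite{FERC}.
\item Pintore and Despr\'es \cite{PD} shorten the proof of \cite{CPb} by expanding the Jacobian into $2^{m-1}$ products. They work in finite dimension with componentwise activations, a setting which does not cover \eqref{e:model}, and they also arrive at the sum over subsets.
\end{itemize}

We take from Combettes and Pesquet the splitting of the activation, the idea of absorbing a weight operator into the next one, and the interpretation of the lower bound as the constant of a linear network. We take from \cite{CDP} the virtual network and its reduction to $2\times2$ matrices. Our contributions are as follows.
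\begin{enumerate}
\item We observe that recursion \eqref{e:theta} is a two-term identity in disguise, namely \eqref{e:key1} below. This allows us to replace the three imported results by one induction, whose step is a single chain of inequalities. Neither the network nor the constant is ever expanded, so the intermediate formulas of the above approaches are not needed.
\item We derive from the same identity the averagedness criterion of \cite{CDP} and its bounds for other choices of input and output. We also point out a case in which the recursion can be dispensed with, because the lower bound is itself a Lipschitz constant.
\end{enumerate}

\paragraph{Outline.}
Sections~\ref{s:notation} and~\ref{s:architecture} fix the notation and the model. The whole proof of the main result is in Section~\ref{s:main}, and the rest of Section~\ref{s:stability} treats its variants. Section~\ref{s:illustrations} examines the sharpness of the bounds in two cases, and Section~\ref{s:conclusion} concludes.

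\section{Notation}\label{s:notation}

Hilbert spaces are nonzero, and may be real or complex. Composition of operators, linear or not, is written as a product. The smallest Lipschitz constant of an operator $A$ is denoted by $\Lip A$. Thus
\[
\Lip(A+B)\le\Lip A+\Lip B,\qquad \Lip(AB)\le\Lip A\,\Lip B,
\]
and $\Lip L=\|L\|$ if $L$ is linear and bounded. An operator $A$ is \emph{nonexpansive} if $\Lip A\le1$. It is \emph{$\alpha$-averaged}, with $\alpha\in\left]0,1\right]$, if $\Lip(A-(1-\alpha)\Id)\le\alpha$.

An operator $Q$ is \emph{firmly nonexpansive} if $\|e\|^2+\|d-e\|^2\le\|d\|^2$ whenever $d=z-z'$ and $e=Qz-Qz'$. The parallelogram law gives $\|2e-d\|^2=2\|e\|^2+2\|d-e\|^2-\|d\|^2$, whence the classical equivalence
\begin{equation}\label{e:firm}
Q\text{ is firmly nonexpansive}\quad\Longleftrightarrow\quad 2Q-\Id\text{ is nonexpansive}.
\end{equation}
For a proper lower semicontinuous convex function $f$, the point $\prox_f x$ is the minimizer of $f+\|\cdot-x\|^2/2$. The operator $\prox_f$ is firmly nonexpansive \cite[Proposition~12.28]{BC}. No other result from the literature will be used.

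\section{The virtual network}\label{s:architecture}

We recall the model of \cite{CDP}. Write $g=g_0+\overline{\chi}\|\cdot\|^2/2$, with $g_0$ convex and $\overline{\chi}\ge0$. For $n\in\{1,\ldots,m\}$, set $\chi_n=\mu_n\overline{\chi}$ and
\[
\kappa_n=\frac{\lambda_n}{1+\lambda_n\chi_n},\qquad
W_n=\frac{\Id-\lambda_n(T^*T+D_n^*D_n)}{1+\lambda_n\chi_n},\qquad
R_n=\prox_{\kappa_n\mu_n g_0}.
\]
After completing the square in the proximal step, layer $n$ of \eqref{e:model} reads $x_n=R_n(W_nx_{n-1}+\kappa_nb_0)$. From now on, $R_n$ may be any firmly nonexpansive operator on $\X$.

Given \emph{leakage factors} $\eta_n\ge0$, define operators on $\X\times\X$ by
\[
U_n(x,b)=(W_nx+\kappa_nb,\;\eta_nb),\qquad Q_n(x,b)=(R_nx,\;b).
\]
The virtual network is
\begin{equation}\label{e:vnn}
S=Q_mU_m\cdots Q_1U_1\colon\;(x_0,b_0)\mapsto(x_m,b_m).
\end{equation}
It reproduces \eqref{e:model} when every $\eta_n$ equals $1$. We write $U_{i,n}=U_n\cdots U_i$ for $i\le n$, and $U_{n+1,n}=\Id$.

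\section{Stability and averagedness}\label{s:stability}

\subsection{Assumptions}

As in \cite{CDP}, we assume that $T^*T$ and the operators $D_n^*D_n$ have a common orthonormal basis of eigenvectors $(v_p)_p$. Then $W_nv_p=\beta_p^{(n)}v_p$ for some real numbers $\beta_p^{(n)}$. We fix positive weights $(\varpi_p)_p$, bounded above and away from zero, and equip $\X\times\X$ with the norm
\[
\|(x,b)\|^2=\|x\|^2+\|b\|_\varpi^2,\qquad
\|b\|_\varpi^2=\sum_p\frac{|\langle b,v_p\rangle|^2}{\varpi_p}.
\]
The choice $\varpi_p\equiv1$ gives the standard norm. General weights, introduced in \cite[Remark~4.1]{CDP}, require no extra work.

For $1\le i\le n\le m$, with empty products equal to $1$, set
\[
\beta_{i,n,p}=\prod_{j=i}^n\beta_p^{(j)},\qquad
\eta_{i,n}=\prod_{j=i}^n\eta_j,\qquad
\widetilde{\beta}_{i,n,p}=\sum_{j=i}^n\beta_{j+1,n,p}\,\kappa_j\,\eta_{i,j-1}.
\]
The coefficients in \eqref{e:theta} are
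\begin{equation}\label{e:a}
a_{i,n}=\sup_p\,\nu\big(\beta_{i,n,p},\sqrt{\varpi_p}\,\widetilde{\beta}_{i,n,p},\eta_{i,n}\big),
\end{equation}
where
\[
\nu(r,s,t)=\frac12\Big(r^2+s^2+t^2+\sqrt{(r^2+s^2+t^2)^2-4r^2t^2}\Big).
\]

\subsection{Stability of the virtual network}\label{s:main}

We begin by identifying the coefficients.

\begin{lemma}\label{l:norm}
For $1\le i\le n\le m$, we have $\|U_{i,n}\|=\sqrt{a_{i,n}}$.
\end{lemma}

\begin{proof}
The space $\X\times\X$ is the orthogonal sum over $p$ of the planes with orthonormal bases $(v_p,0)$, $(0,\sqrt{\varpi_p}\,v_p)$. These planes are invariant under $U_n$ and $U_{i,n}$, which act on them by the matrices
\[
M_{n,p}=\begin{pmatrix}\beta_p^{(n)}&\sqrt{\varpi_p}\,\kappa_n\\0&\eta_n\end{pmatrix}
\qquad\text{and}\qquad
M_{n,p}\cdots M_{i,p}=\begin{pmatrix}\beta_{i,n,p}&\sqrt{\varpi_p}\,\widetilde{\beta}_{i,n,p}\\0&\eta_{i,n}\end{pmatrix}.
\]
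The norm of a block diagonal operator is the supremum of the norms of its blocks. For a real block $M=\left(\begin{smallmatrix}r&s\\0&t\end{smallmatrix}\right)$, the matrix $M^\top M$ has trace $r^2+s^2+t^2$ and determinant $r^2t^2$. Its largest eigenvalue $\|M\|^2$ is therefore $\nu(r,s,t)$.
\end{proof}

We can now prove \cite[Proposition~4.2]{CDP}.

\begin{proposition}\label{p:main}
Let $m\ge1$, and let $\theta_m$ be given by \eqref{e:theta} and \eqref{e:a}. Then the virtual network \eqref{e:vnn} satisfies
\[
\Lip S\le\frac{\theta_m}{2^{m-1}},
\qquad\text{and}\qquad
\sqrt{a_{1,m}}\le\frac{\theta_m}{2^{m-1}}\le\Big(\prod_{n=1}^ma_{n,n}\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{l:norm}, we may read $\|U_{i,n}\|$ for $\sqrt{a_{i,n}}$ throughout. Let $S_n=Q_nU_n\cdots Q_1U_1$ and $\pi_n=\|U_1\|\cdots\|U_n\|$, with $S_0=\Id$ and $\pi_0=1$. For every bounded linear operator $L$, define
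\[
\Phi_n(L)=\frac1{2^n}\sum_{i=0}^n\theta_i\,\|LU_{i+1,n}\|.
\]
For $n\ge1$, recursion \eqref{e:theta} says that $\Phi_{n-1}(U_n)=\theta_n/2^{n-1}$. Separating the term $i=n$ thus gives
\begin{equation}\label{e:key1}
2\,\Phi_n(L)=\Phi_{n-1}(LU_n)+\|L\|\,\Phi_{n-1}(U_n).
\end{equation}
The network satisfies an identity of the same form:
\begin{equation}\label{e:key2}
2\,LS_n=(LU_n)S_{n-1}+LN_n\,(U_nS_{n-1}),
\end{equation}
where $N_n=2Q_n-\Id\colon(x,b)\mapsto(2R_nx-x,\,b)$ is nonexpansive by \eqref{e:firm}.

We claim that, for every $n\in\{0,\ldots,m\}$ and every $L$,
\begin{equation}\label{e:claim}
\Lip(LS_n)\le\Phi_n(L)\le\|L\|\,\pi_n.
\end{equation}
For $n=0$, all three terms equal $\|L\|$. For $n\ge1$, we use \eqref{e:key2} and then the claim at rank $n-1$, applied to $LU_n$ and to $U_n$:
\begin{align*}
2\Lip(LS_n)
&\le\Lip(LU_nS_{n-1})+\|L\|\Lip(U_nS_{n-1})\\
&\le\Phi_{n-1}(LU_n)+\|L\|\,\Phi_{n-1}(U_n)\\
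&\le\big(\|LU_n\|+\|L\|\,\|U_n\|\big)\pi_{n-1}\;\le\;2\|L\|\,\pi_n.
\end{align*}
By \eqref{e:key1}, the second line equals $2\Phi_n(L)$, and the claim follows.

Now \eqref{e:key1} gives $\Phi_m(\Id)=\Phi_{m-1}(U_m)=\theta_m/2^{m-1}$. Hence \eqref{e:claim}, with $n=m$ and $L=\Id$, reads
\[
\Lip S\le\frac{\theta_m}{2^{m-1}}\le\pi_m.
\]
Finally, $\theta_m$ does not depend on the activations. If every $R_n$ is the identity, then $S=U_{1,m}$, so the first inequality yields $\|U_{1,m}\|\le\theta_m/2^{m-1}$.
\end{proof}

This completes the proof of the main result. The remaining statements are complements.

\subsection{Averagedness of the virtual network}

The same two identities give \cite[Proposition~4.3]{CDP}, which is deduced there from a criterion in \cite{CPa}.

\begin{proposition}
Let $\alpha\in[1/2,1]$ and $\gamma_\alpha=2^m(1-\alpha)$, and set
\[
b_\alpha=\sup_p\,\nu\big(\beta_{1,m,p}-\gamma_\alpha,\sqrt{\varpi_p}\,\widetilde{\beta}_{1,m,p},\eta_{1,m}-\gamma_\alpha\big).
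\]
If $\sqrt{b_\alpha}-\sqrt{a_{1,m}}\le2^m\alpha-2\theta_m$, then $S$ is $\alpha$-averaged.
\end{proposition}

\begin{proof}
Let $E_n=S_n-2^{-n}U_{1,n}$. We show that, for every $L$,
\[
\Lip(LE_n)\le\Phi_n(L)-2^{-n}\|LU_{1,n}\|.
\]
Both sides vanish for $n=0$. For $n\ge1$, \eqref{e:key2} gives $2LE_n=(LU_n)E_{n-1}+LN_n(U_nS_{n-1})$. By the induction hypothesis, \eqref{e:claim}, and \eqref{e:key1},
\[
2\Lip(LE_n)\le\Phi_{n-1}(LU_n)-2^{1-n}\|LU_{1,n}\|+\|L\|\,\Phi_{n-1}(U_n)
=2\Phi_n(L)-2^{1-n}\|LU_{1,n}\|,
\]
as required. Taking $n=m$ and $L=\Id$, we get $\Lip(2^mS-U_{1,m})\le2\theta_m-\sqrt{a_{1,m}}$. The block decomposition in the proof of Lemma~\ref{l:norm} also gives $\|U_{1,m}-\gamma_\alpha\Id\|=\sqrt{b_\alpha}$. Therefore
\[
2^m\Lip\big(S-(1-\alpha)\Id\big)\le2\theta_m-\sqrt{a_{1,m}}+\sqrt{b_\alpha}\le2^m\alpha.\qedhere
\]
\end{proof}

\subsection{Back to the original network}

Once $\sqrt{a_{i,n}}$ is read as $\|U_{i,n}\|$, the proof of Proposition~\ref{p:main} only uses that the operators $U_n$ are linear and bounded and that the operators $Q_n$ are firmly nonexpansive. It is unchanged if the space varies from layer to layer, with $L$ ranging over the bounded linear operators from the output space of layer $n$ to any Hilbert space. This gives \cite[Propositions~4.5 and~4.6]{CDP}.

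\begin{corollary}
All the conclusions of Proposition~\ref{p:main} hold for the following networks, after the indicated substitutions in \eqref{e:theta} and in the two bounds.
\begin{enumerate}
\item[(i)] For the network $(x_0,b_0)\mapsto x_m$, replace each $a_{i,m}$ by
\[
\overline{a}_{i,m}=\sup_p\big(\beta_{i,m,p}^2+\varpi_p\widetilde{\beta}_{i,m,p}^2\big).
\]
\item[(ii)] Let $m\ge2$ and $x_0=Fb_0$, where $F$ is linear and bounded and $Fv_p=\phi_pv_p$ for every $p$. For the network $b_0\mapsto x_m$, defined on $(\X,\|\cdot\|_\varpi)$, replace $a_{i,m}$ by $\overline{a}_{i,m}$ when $i\ge2$, and replace each $a_{1,n}$ by
\[
\widehat{a}_{1,n}=\sup_p\,\varpi_p\big|\beta_{1,n,p}\phi_p+\widetilde{\beta}_{1,n,p}\big|^2+
\begin{cases}\eta_{1,n}^2&\text{if }n<m,\\0&\text{if }n=m.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the last layer has weight operator $(x,b)\mapsto W_mx+\kappa_mb$ and activation $R_m$. This reduces each block $M_{m,p}\cdots M_{i,p}$ to its first row. In (ii), the first weight operator is moreover $b\mapsto U_1(Fb,b)$. This multiplies each block starting at layer $1$ on the right by the column $(\sqrt{\varpi_p}\,\phi_p,1)^\top$. The modified blocks are rows, columns, or scalars, and the displayed quantities are the suprema of their squared Euclidean norms.
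\end{proof}

\section{Illustrations}\label{s:illustrations}

In this section, $\varpi_p\equiv1$.

\subsection{Stationary regularization}

If $D_n$ does not depend on $n$ and the stepsizes are moderate, the usual layer-by-layer estimate, applied to $x$ and $b$ separately, already gives the best constant valid for all activations.

\begin{proposition}\label{p:stationary}
Suppose that $D_n=D$ for every $n$. Let $\sigma_-$ and $\sigma_+$ be the infimum and the supremum of the eigenvalues $(\sigma_p)_p$ of $T^*T+D^*D$, and suppose that $\lambda_n(\sigma_-+\sigma_+)\le2$ for every $n$. Then $\Lip S\le\sqrt{a_{1,m}}$, with equality if every $R_n$ is the identity.
\end{proposition}

\begin{proof}
The stepsize condition gives $|1-\lambda_n\sigma_p|\le1-\lambda_n\sigma_-$ for every $p$. Hence $\|W_n\|\le\rho_n$, where $\rho_n=(1-\lambda_n\sigma_-)/(1+\lambda_n\chi_n)$. Since $R_n$ is nonexpansive, any two trajectories satisfy, componentwise,
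\[
\begin{pmatrix}\|x_n-x_n'\|\\\|b_n-b_n'\|\end{pmatrix}
\le\overline{M}_n\begin{pmatrix}\|x_{n-1}-x_{n-1}'\|\\\|b_{n-1}-b_{n-1}'\|\end{pmatrix},
\qquad
\overline{M}_n=\begin{pmatrix}\rho_n&\kappa_n\\0&\eta_n\end{pmatrix}.
\]
These matrices have nonnegative entries, so $\Lip S\le\|\overline{M}_m\cdots\overline{M}_1\|$. Choose indices $p_k$ with $\sigma_{p_k}\to\sigma_-$. Then $M_{n,p_k}\to\overline{M}_n$ for every $n$, whence
\[
\|\overline{M}_m\cdots\overline{M}_1\|\le\sup_p\|M_{m,p}\cdots M_{1,p}\|=\sqrt{a_{1,m}}.
\]
The case of equality is Lemma~\ref{l:norm}.
\end{proof}

\subsection{Nonstationary regularization}

When $D_n$ varies, $\sqrt{a_{1,m}}$ need not be a Lipschitz constant. Take $\X=\Y=\R^2$, $T=\Id$, $m=2$, $\chi_n=0$, $\lambda_n=\eta_n=\varepsilon>0$, and
\[
D_1=\varepsilon^{-1/2}\diag(0,1),\qquad D_2=\varepsilon^{-1/2}\diag(1,0).
\]
Then $W_1=\diag(1,0)-\varepsilon\Id$ and $W_2=\diag(0,1)-\varepsilon\Id$. Let $R_1$ be the orthogonal projection onto the line spanned by $(1,1)$, and let $R_2=\Id$. The network is linear and, as $\varepsilon\to0$,
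\[
\Lip S\to\|\diag(0,1)\,R_1\diag(1,0)\|=\frac12,\qquad
\sqrt{a_{1,2}}\to0,\qquad
\frac{\theta_2}{2}\to\frac12,\qquad
\sqrt{a_{1,1}a_{2,2}}\to1.
\]
The constant of Proposition~\ref{p:main} is thus asymptotically exact in this example, while neither of its two bounds is.

\section{Conclusion}\label{s:conclusion}

The stability bounds of \cite{CDP} follow from the norm of a triangular $2\times2$ matrix and from one induction, based on the matching identities \eqref{e:key1} and \eqref{e:key2}. The constant in the general case is that of \cite{CDP}; what has changed is the amount of work needed to obtain it. Proposition~\ref{p:stationary} gives the best constant over all activations in a special case. We leave open the question of a comparably simple expression for this best constant when the regularization operators vary or the norm is weighted.

\end{document}
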